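# An Asymptotic Approximation Scheme for Unsplittable Capacitated Vehicle Routing in Every Symmetric Metric

Claude

*Autonomous unpublished manuscript*

**Summary.** Linear programming bounds for capacitated vehicle routing are often within a few percent of the optimum, yet the known worst-case guarantees for unsplittable demands lose a constant factor. This paper shows that the loss vanishes when the optimal cost OPT is large compared with the length TSP of a shortest tour through all nodes. We consider one depot, an unlimited fleet of identical vehicles, unsplittable demands, and an arbitrary symmetric metric. We give a deterministic algorithm, polynomial in the input length and $1/\varepsilon$, whose solution costs at most $(1+\varepsilon)Z+O(\varepsilon^{-1}\log^4(1/\varepsilon))\,\mathrm{TSP}$. Here $Z$ is at most the linear programming bound of the standard load-indexed flow model. With $K=\mathrm{OPT}/\mathrm{TSP}$, the relative error of the algorithm and the relative gap of this bound are both $O(K^{-1/2}\log^2(2K))$. The exponent $1/2$ is optimal. For every large fixed $K$, a relative error of $K^{-1/2-o(1)}$ is NP-hard to achieve on general metrics with $\mathrm{OPT}\ge K\cdot\mathrm{TSP}$, and even the set partitioning bound has a gap of this size.

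**Key words:** Capacitated vehicle routing; unsplittable demands; asymptotic approximation schemes; linear programming relaxations.

## 1 Introduction

In the capacitated vehicle routing problem (CVRP), we are given a depot, customers with demands, symmetric distances that satisfy the triangle inequality, and an unlimited supply of vehicles of capacity $C$. We seek routes from the depot and back such that (i) each customer is served by exactly one route, (ii) no route serves more than $C$ units of demand, and (iii) the total length is as small as possible. The problem contains both the traveling salesman problem and bin packing.

Chandran and Raghavan [9] studied the CVRP on trees, following Labbé et al. [21] and Mbaraga et al. [24]. They looked for models that are easy to write in a modeling language and still give strong bounds. On the instances they solved, their strengthened relaxations averaged between 96% and 100% of the optimum. They also asked whether trees are easier than general networks, and suggested clustering customers to bring a general network closer to a tree. Their work raises two questions. Is there a simple model whose bound is provably almost exact on large instances? If so, is the tree structure needed?

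For bin packing the first question has a classical answer. No ratio below $3/2$ is possible unless P = NP, but this obstacle concerns instances with few bins. Fernandez de la Vega and Lueker [13] and Karmarkar and Karp [20] obtained ratios that tend to 1 as the optimum grows, and Hoberg and Rothvoss [18] reduced the additive gap of the pattern relaxation to a logarithm.

In routing, the natural counterpart of the number of bins is
$$K=\mathrm{OPT}/\mathrm{TSP}.$$
On a tree whose leaves are customers, $K$ is the length-weighted average number of vehicles that use an edge in an optimal solution. For unit demands, the tour partitioning heuristic of Haimovich and Rinnooy Kan [17] has ratio $1+O(1/K)$ in every metric.

For unequal, unsplittable demands, the known guarantees do not tend to 1 as $K$ grows. Altinkemer and Gavish [2] bound the cost by $2\,\mathrm{OPT}$ plus the length of a tour. The analysis of Friggstad et al. [14] lowers the coefficient of OPT to $1+\ln 2+\varepsilon$, and that of Wang [28] lowers it to $3/2$. Wang's overall ratio is $5/2$; see [5, 28] for the history of this ratio. Mathieu and Zhou [23] obtain $3/2+\varepsilon$ on trees, and Grandoni et al. [16] obtain $2+\varepsilon$ in the Euclidean plane.

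Asymptotic optimality is known for random instances. Bramel et al. [7] give asymptotically optimal heuristics for independent, identically distributed customers, under assumptions on the distribution. Bramel and Simchi-Levi [8] prove that the relative gap of the set covering relaxation tends to zero on random instances, even with time windows. We know of no earlier worst-case result of this kind for unsplittable demands in general metrics.

Our main contribution is such a result, together with its rate of convergence. In every symmetric metric, we compute in polynomial time a solution of cost at most
$$Z+O\!\left(\sqrt{\mathrm{OPT}\cdot\mathrm{TSP}}\;\log^2(2K)\right),$$
where $Z$ is a lower bound on the relaxation of the load-indexed flow model (Theorem 1 and Corollary 1). That model has $O(n^2C)$ variables for $n$ customers and needs neither cuts nor column generation. Thus the first question has a positive answer, and the tree structure is not needed.

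We also prove that the square root cannot be improved in general metrics, even for constant $K$ (Theorem 2). Unless P = NP, the best polynomial-time ratio on instances with $\mathrm{OPT}\ge K\cdot\mathrm{TSP}$ is therefore
$$1+K^{-1/2+o(1)}\qquad(K\to\infty).$$

The main difficulty is that a fractional route may visit many customers in unrelated parts of the network. Each stop then adds to the rounding error and needs its own detour. We show that every such route can be replaced, at a loss of $1+O(\varepsilon)$, by a mixture of routes with only $O(\log(1/\varepsilon))$ stops, where one stop reserves room for several nearby customers. The proof applies the linear grouping idea of [13] to *subsets of stops* instead of to items.

Several ingredients come from earlier work. Exchanging two subsets of equal size is the argument behind the support bounds of Eisenbrand and Shmonin [12] and Jansen et al. [19]; our subsets need not have equal sizes. Gluing copies of an item is used in [18], and merging small customers in [9, 16, 21]. Our rounding is a weighted form of the arguments of Beck and Fiala [3] and Bohus [6], which Eisenbrand et al. [11] connected to bin packing. The hardness proof uses a local replacement gadget in the style of [15], and progression-free sets, which have a similar role in subset sum reductions [1].

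The paper is organized as follows. Section 2 fixes notation and defines the bound $Z$. Section 3 presents the load-indexed formulation. Section 4 develops a second formulation whose routes have few stops. Section 5 rounds it and proves the approximation guarantee. Section 6 constructs the worst-case instances, and Section 7 concludes.

## 2 Preliminaries

The customers are $N=\{1,\dots,n\}$ and the depot is node 0. The distances $L_{ij}$ are nonnegative rationals, and distinct nodes may be at distance zero. We write $S_i=L_{0i}$. Demands are integers $1\le D_i\le C$, encoded in binary, and $d_i=D_i/C$ is the *load* of customer $i$. Logarithms written $\log$ have base 2.

We assume that vehicles have no fixed cost. As in [9], a fixed cost can be absorbed by moving the depot: adding half of it to every $S_i$ adds it once to every route and once to TSP. We also assume that $S_i>0$ for all $i$, since the other customers can be served for free. Concatenating routes gives $\mathrm{TSP}\le\mathrm{OPT}$, and serving customers separately gives $\mathrm{OPT}\le n\,\mathrm{TSP}$. Hence $1\le K\le n$.

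Fix a tour $H$ through all nodes, of length $\tau\le 2\,\mathrm{TSP}$, obtained by doubling a minimum spanning tree. Index the customers in the order of $H$. For a nonempty set $U\subseteq N$, let $\operatorname{span}(U)$ be the length of the part of $H$ from $\min U$ to $\max U$. We use three immediate facts.

- A walk through one node of $U$ can be extended to all of $U$ at an extra cost of at most $2\operatorname{span}(U)$.
- If $\max U_t\le\min U_{t+1}$ for all $t$, then $\sum_t\operatorname{span}(U_t)\le\tau$.
- Every customer satisfies $2S_i\le\tau$.

A *pattern* is a vector $a\in\mathbb Z_{\ge0}^N$ with $\sum_i d_ia_i\le1$. Its cost $c(a)$ is the length of a shortest tour through the depot and the support of $a$, with $c(0)=0$. A pattern may take several copies of one customer at no extra cost. Shrinking the support does not increase $c(a)$, and $c(a)\ge2S_i$ whenever $a_i>0$. Our lower bound is
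$$Z=\min\Big\{\sum_a c(a)x_a:\ \sum_a a_ix_a\ge1\ \ \forall i\in N,\ \ x\ge0\Big\}. \tag{1}$$
This is the $q$-route relaxation based on [10], weakened by allowing immediate repetitions of a customer. By duality,
$$Z=\max\Big\{\sum_i\pi_i:\ \pi\cdot a\le c(a)\ \text{ for all patterns } a,\ \ \pi\ge0\Big\}. \tag{2}$$
We write $Z_{SP}$ for the set partitioning bound, in which only 0–1 patterns are allowed and each customer is covered exactly once.

## 3 Load-Indexed Formulation

We first recall a standard model whose relaxation is at least $Z$; see [22, 25]. It records how much a vehicle has delivered when it uses an arc.

**Decision Variables**

$f_{ij}^u=1$ if a vehicle goes directly from $i$ to $j\ne i$ having delivered $u$ units so far, and $f_{ij}^u=0$ otherwise.

With $D_0=0$, this variable is present when $D_i\le u\le C-D_j$, except that $u=0$ is required if $i=0$. Absent variables are read as zero.

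$$\text{Minimize}\quad \sum_{i,j,u}L_{ij}f_{ij}^u \tag{3}$$
$$\text{Subject to}\quad \sum_{i,u}f_{ij}^u=1\qquad\forall\, j\in N \tag{4}$$
$$\sum_i f_{ij}^{\,u-D_j}=\sum_l f_{jl}^{\,u}\qquad\forall\, j\in N,\ D_j\le u\le C \tag{5}$$
$$f_{ij}^u\in\{0,1\} \tag{6}$$

Constraint (4) sends one vehicle to each customer. Constraint (5) makes it leave with the delivered amount increased by $D_j$. Let $Z_{LI}$ be the optimal value when (6) is relaxed to $f\ge0$.

**Lemma 1.** $Z\le Z_{LI}\le Z_{SP}\le\mathrm{OPT}$.

*Proof.* The vector $f$ is a flow on the states $(j,u)$. Since $u$ increases at every customer, the flow decomposes into paths from the depot to the depot. The visit counts of a path form a pattern whose cost is at most the length of the path. By (4), these patterns give a feasible solution of (1). Conversely, every feasible route is such a path, so every fractional set partitioning solution gives a feasible flow of the same cost. The last inequality is clear. □

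### 3.1 The Case of Trees

On a tree, a set of customers is visited optimally in depth-first order [9, Lemma 1]. If arcs between customers are restricted to this order, the paths above are exactly the feasible routes, and the relaxation equals $Z_{SP}$.

The arc inequalities of the treeroute model in [9] rest on a different bound, which charges each edge for the bin-packing number of the customers below it [21]. That bound does not become exact as $K$ grows. Take $C=5$ and a path with two unit edges. Place $2t$ customers of demand 3 at distance 1, and $2t$ customers of demand 2 at distance 2. The bin-packing bound is $2(2t+t)=6t$. Every route costs at least 2 per customer, so $\mathrm{OPT}=8t$, while $\mathrm{TSP}=4$.

## 4 Block Formulation

Throughout this section and the proof of Theorem 1, let
$$\varepsilon=2^{-k},\qquad s=2k,$$
where $k\ge3$ is an integer. All constants hidden by $O(\cdot)$ are absolute.

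### 4.1 Bundling Small Demands

Call a customer *small* if $d_i<\varepsilon$. Scan the small customers in index order, and close a *bundle* as soon as its load reaches $\varepsilon$. Each bundle $B$ has load $d_B\in[\varepsilon,2\varepsilon)$. The small customers left at the end have total load below $\varepsilon$, and one vehicle serves them at cost at most $\tau$.

Remove these leftover customers. Replace each bundle $B$ by one customer of load $d_B$, with the location and index of its first member. In the resulting *bundled instance*, every load is at least $\varepsilon$. A solution of it gives a solution of the original instance at an extra cost of at most
$$\tau+2\sum_B\operatorname{span}(B)\le3\tau. \tag{7}$$
Let $Z'$ be the value of (1) for the bundled instance.

**Lemma 2.** $Z'\le(1+4\varepsilon)Z+2\tau$.

*Proof.* Let $\pi'$ be an optimal solution of (2) for the bundled instance, and put
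$$p_B=\max\{0,\ \pi'_B-2\operatorname{span}(B)\}.$$
The pattern with $\lfloor1/d_B\rfloor\ge1/(2d_B)$ copies of $B$ shows that $\pi'_B\le4d_BS_B\le8\varepsilon S_B$. Every $j\in B$ satisfies $S_B\le S_j+\operatorname{span}(B)$. As $8\varepsilon\le2$, we get
$$p_B\le8\varepsilon S_j\qquad\forall\, j\in B. \tag{8}$$

Set $\pi_j=\pi'_j$ if $j$ is not small, $\pi_j=p_Bd_j/d_B$ if $j\in B$, and $\pi_j=0$ for leftover customers. Then $\sum_j\pi_j\ge Z'-2\tau$. By (2), it suffices to show that $\pi\cdot a\le(1+4\varepsilon)c(a)$ for every pattern $a$ of the original instance.

Let $a^0$ be the part of $a$ on customers that are not small. Then $\pi'\cdot a^0\le c(a)$, which settles the case where the support of $a$ meets no bundle. Otherwise, among the bundles that it meets, choose $B$ with the largest ratio $p_B/d_B$. Let $v$ be the load of the small part of $a$, and let $h=\lfloor v/d_B\rfloor$. Then
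$$\pi\cdot a\le\pi'\cdot a^0+hp_B+p_B.$$

We claim that $\pi'\cdot a^0+hp_B\le c(a)$. This is clear if $hp_B=0$. If $hp_B>0$, then $a^0$ together with $h$ copies of $B$ is a pattern of the bundled instance, of cost at most $c(a)+2\operatorname{span}(B)$. Therefore
$$\pi'\cdot a^0+hp_B\le\pi'\cdot a^0+h\pi'_B-2\operatorname{span}(B)\le c(a).$$
Finally, (8) gives $p_B\le4\varepsilon c(a)$, because the support of $a$ contains a member of $B$. □

From here until Section 5.3 we work with the bundled instance, and $N$ denotes its customers. If it has none, (7) already gives the result we want.

### 4.2 Routes with Few Stops

A *block* is a pair $(i,q)$ with $i\in N$ and $q\in\{1,2,4,\dots,2^k\}$. Its load is $qd_i$. An *itinerary* $r$ is a sequence of at most $s$ blocks $(i_1,q_1),\dots,(i_t,q_t)$, repetitions allowed, of total load at most 1.

**Input Parameters**

$c_r$: the length of the closed walk $0,i_1,\dots,i_t,0$.

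$a_{ir}$: the sum of $q$ over the blocks $(i,q)$ of $r$.

**Decision Variables**

$x_r$: the extent to which the nonempty itinerary $r$ is used.

$$\text{Minimize}\quad\sum_r c_rx_r \tag{9}$$
$$\text{Subject to}\quad\sum_r a_{ir}x_r\ge1\quad\forall\, i\in N,\qquad x\ge0 \tag{10}$$

Let $Z_{BL}$ be the optimal value. A pattern can visit as many as $1/\varepsilon$ customers, while an itinerary has at most $2\log(1/\varepsilon)$ stops. The next lemma shows that this restriction costs almost nothing.

**Lemma 3.** *For every pattern $a$ there is a random itinerary $r$ such that $c_r\le c(a)$ always holds, and $\mathbb E[a_{ir}]\ge(1-\varepsilon)a_i$ for every $i$. Consequently $Z_{BL}\le Z'/(1-\varepsilon)$.*

*Proof.* Start with a list containing $a_i$ copies of the block $(i,1)$ for each $i$. It has at most $1/\varepsilon$ entries. While the list has more than $s$ entries, perform the following step.

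Select any $s+1$ entries. Arrange all $R=2^{s+1}$ subsets of the selected entries in order of nonincreasing load, as $U_1,\dots,U_R$. Loads are positive, so $U_1$ contains all selected entries and $U_R$ is empty. Choose $t$ uniformly from $\{1,\dots,R-1\}$. Delete the entries in $U_t\setminus U_{t+1}$, and replace each entry $(i,q)$ in $U_{t+1}\setminus U_t$ by $(i,2q)$.

The total load changes by the load of $U_{t+1}$ minus that of $U_t$, so it remains at most 1. In particular, a doubled entry satisfies $2q\le1/d_i\le2^k$ and is again a block. At least one entry is deleted. Otherwise $U_t$ would be a proper subset of $U_{t+1}$ and would have smaller load. Hence there are at most $1/\varepsilon$ steps.

In one step, the multiplicity $q$ of a selected entry $b$ is multiplied by $1-\mathbf 1[b\in U_t]+\mathbf 1[b\in U_{t+1}]$. The average of this factor over $t$ telescopes to
$$1-\frac{\mathbf 1[b\in U_1]-\mathbf 1[b\in U_R]}{R-1}=1-\frac1{R-1}\ge1-\varepsilon^2.$$
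The other entries do not change. By induction, the expected final multiplicity of customer $i$ is at least $(1-\varepsilon^2)^{1/\varepsilon}a_i\ge(1-\varepsilon)a_i$.

The final list uses only customers in the support of $a$. Ordering it along a shortest tour of that support gives $c_r\le c(a)$. For the last claim, replace each pattern in an optimal solution of (1) by its distribution of itineraries, and divide the weights by $1-\varepsilon$. □

### 4.3 Solving the Relaxation

The model (9)–(10) can be solved by the multiplicative weights method for covering problems [27]. We include the details.

**Lemma 4.** *In time polynomial in the input length and $1/\varepsilon$, we can compute a solution $x$ of (10) with polynomial support, $0\le x\le1$, and $c\cdot x\le(1+O(\varepsilon))Z_{BL}$.*

*Proof.* We first solve the pricing problem. Given a nonzero vector $\pi\ge0$, we want to maximize $(\pi\cdot a_r)/c_r$ within the factor $\rho=(1+\varepsilon)/(1-\varepsilon)$.

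Enumerate the length $\ell$ of the longest leg of a best itinerary, and the largest value $p=q\pi_i$ of one of its blocks. Both are positive. Discard longer legs and more valuable blocks. Round leg lengths up to multiples of $\varepsilon\ell/(s+1)$, and block values down to multiples of $\varepsilon p/s$. Each rounded total then has $O(s^2/\varepsilon)$ possible values.

A dynamic program finds the least load of a partial itinerary for each choice of the number of blocks, the last customer, the rounded length, and the rounded value. Rounding changes the length and value of the best itinerary by at most an $\varepsilon$ fraction each. Closing the entries of load at most 1 at the depot therefore gives an itinerary within the factor $\rho$.

Now let $\Gamma=\varepsilon^{-2}\lceil\log(2n)\rceil$. Start with $y=0$ and $\pi_i=1$ for all $i$. Customer $i$ is *active* while $\sum_r a_{ir}y_r<\Gamma$, and its price is set to zero when it becomes inactive. While some customer is active, find $r$ by pricing, add $\varepsilon$ to $y_r$, and multiply each $\pi_i$ by $1-\varepsilon^2a_{ir}$. Each iteration raises the coverage of an active customer by at least $\varepsilon$, so there are at most $n\Gamma/\varepsilon$ iterations.

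Let $\Phi=\sum_i\pi_i$. An optimal solution of (9)–(10) covers every customer, so the chosen itinerary satisfies
$$\pi\cdot a_r\ge\frac{c_r\Phi}{\rho Z_{BL}}. \tag{11}$$
Thus $\Phi\le n\exp(-\varepsilon\,c\cdot y/(\rho Z_{BL}))$ at all times.

Since $\varepsilon a_{ir}\le1$, we have $1-\varepsilon^2a_{ir}\ge(1-\varepsilon)^{\varepsilon a_{ir}}$. An active customer therefore has price at least $(1-\varepsilon)^\Gamma$. Just before the last iteration, this gives
$$c\cdot y\le\frac{\rho Z_{BL}}{\varepsilon}\Big(\ln n+\Gamma\ln\frac1{1-\varepsilon}\Big)\le(1+2\varepsilon)\Gamma\rho Z_{BL}.$$
By (11) and $\varepsilon\,\pi\cdot a_r\le\Phi$, the last iteration adds at most $\rho Z_{BL}\le\varepsilon\Gamma\rho Z_{BL}$. Take $x_r=\min\{1,y_r/\Gamma\}$. Capping at 1 preserves (10), because the coefficients are integers. □

## 5 Approximation Algorithm

We now turn the fractional itineraries into routes. A block $(i,q)$ will be treated as room for $q$ customers that are close to $i$ along $H$ and have load at most $d_i$. We choose itineraries so that every neighborhood receives almost enough room of every size. A few spare vehicles supply the rest.

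### 5.1 Rounding Ordered Lists

Consider finitely many indices $r$ with costs $c_r$ and weights $x_r\in(0,1]$. Each index owns at most $s$ objects, called *slots*. For a vector $y$ and a set $P$ of slots, $y(P)$ denotes the sum of $y_r$ over the slots of $P$, where $r$ is the owner of the slot.

**Lemma 5.** *Let $m$ be a positive integer, and suppose that the slots are partitioned into ordered lists $\Lambda$ with $x(\Lambda)<m+1$. Put*
$$\Delta=s\,(\lceil\log(m+1)\rceil+1)+2.$$
*In polynomial time we can find a 0–1 vector $\hat x$ with $c\cdot\hat x\le c\cdot x$ such that every list $\Lambda$ and every prefix $P$ of a list satisfy*
$$\hat x(\Lambda)\le x(\Lambda)+s,\qquad \hat x(P)\ge x(P)-\Delta.$$

*Proof.* Cut each list into consecutive groups, closing a group as soon as its weight reaches 1. There are at most $m+1$ groups in a list, each of weight less than 2. Build a binary tree of height at most $h=\lceil\log(m+1)\rceil$ whose leaves are these groups in order. Each node represents an interval of the list. Each internal node has two children, and we call the boundary between them its *cut*.

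We modify a vector $y$, starting from $y=x$. A slot is *floating* if its owner has a fractional value. A node is *heavy* if it contains more than $s$ floating slots. In each step we preserve the following quantities:

- $y(\Lambda)$, for each list whose root is heavy;
- the weight of the prefix ending at the cut of a node, for each node with two heavy children.

The heavy nodes of a list, if there are any, form a subtree containing the root. If this subtree has $\lambda$ leaves, then it has $\lambda-1$ nodes with two heavy children, so the list contributes $\lambda$ equations. These $\lambda$ leaves are disjoint, and each contains at least $s+1$ floating slots.

If $F>0$ coordinates of $y$ are fractional, there are at most $sF$ floating slots, and hence at most $sF/(s+1)<F$ equations. So some nonzero direction on the fractional coordinates preserves all of them. Choose its sign so that the cost does not increase, and move until another coordinate becomes 0 or 1. Integral coordinates never change again. The final vector is $\hat x$.

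For a boundary $p$ between groups, or an end of a list, let $V(p)$ be the difference between the largest and smallest weights that the prefix ending at $p$ takes during the process. At the start of a list, $V=0$. Once a node is no longer heavy, its weight stays within an interval of length $s$. Hence $V\le s$ at the end of a list, which proves the first inequality.

Let $p$ be the cut of a node with endpoints $u$ and $v$. The prefix weight at $p$ is constant until one of the two children ceases to be heavy. It equals the prefix weight at $u$ plus the weight of the left child. It also equals the prefix weight at $v$ minus the weight of the right child. Therefore
$$V(p)\le s+\max\{V(u),V(v)\}.$$
Each of $u$ and $v$ is an end of the list or the cut of an ancestor. By induction, $V(p)\le(h+1)s$ for all cuts.

Finally, any prefix $P$ contains a prefix $P'$ consisting of whole groups with $x(P')\ge x(P)-2$. Then $\hat x(P)\ge\hat x(P')\ge x(P)-2-(h+1)s$. □

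### 5.2 Building the Routes

Let $x$ be the solution from Lemma 4, restricted to its support, and set
$$m=k^3/\varepsilon.$$
Then $\Delta=O(k^2)$ and $s\Delta/m=O(\varepsilon)$.

Each occurrence of a block $(i,q)$ in an itinerary $r$ is a slot owned by $r$. We call $i$ its *anchor* and $q$ its *multiplicity*. For each of the $k+1$ multiplicities, sort the slots by the index of their anchors. Cut this sequence into *clusters*, closing a cluster as soon as its weight reaches $m$. Every cluster has weight less than $m+1$. All but at most one cluster of each multiplicity are *full*, meaning that they have weight at least $m$.

Let $A(\Lambda)$ be the set of anchors in cluster $\Lambda$, and let $q_\Lambda$ be its multiplicity. Summing over all multiplicities gives
$$\sum_\Lambda\operatorname{span}(A(\Lambda))\le(k+1)\tau. \tag{12}$$

Next, reorder each cluster by nonincreasing load of the anchors, and apply Lemma 5 to these lists. Use one vehicle for each itinerary with $\hat x_r=1$, and call its slots *open*. For each cluster, add $\Delta$ *spare* vehicles. Each has a single open slot, which is a copy of the first slot of the cluster.

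An open slot of $\Lambda$ with anchor $i$ may receive up to $q_\Lambda$ customers. A customer $j$ is *eligible* for it if $j\in A(\Lambda)$ and $d_j\le d_i$.

**Lemma 6.** *All customers can be assigned to open slots for which they are eligible. The assignment gives a feasible solution of the bundled instance, of cost at most $(1+O(\varepsilon))\,c\cdot x+O(k^4/\varepsilon)\,\tau$.*

*Proof.* We check Hall's condition for a set $J$ of customers. For each cluster $\Lambda$ that has a slot anchored in $J$, let $P_\Lambda$ be the prefix ending with the last such slot. Let $j\in J$ be the anchor of that slot.

By Lemma 5, $P_\Lambda$ contains at least $x(P_\Lambda)-\Delta$ open slots. With the spare slots of $\Lambda$, we obtain at least $x(P_\Lambda)$ open slots, and $j$ is eligible for all of them. The prefixes $P_\Lambda$ together contain every slot anchored in $J$. The slots available to $J$ therefore have room for at least
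$$\sum_\Lambda q_\Lambda\,x(P_\Lambda)\ \ge\ \sum_{j\in J}\sum_r a_{jr}x_r\ \ge\ |J|$$
customers. So the assignment exists, and a maximum flow computation finds it. The load assigned to a slot is at most the load of its block, so no vehicle is overloaded.

We now bound the cost. The chosen itineraries have total length at most $c\cdot x$. A spare vehicle of $\Lambda$ travels to the anchor of $\Lambda$ nearest to the depot. Write $S(\Lambda)$ for the distance to that anchor. Every owner $r$ of a slot in $\Lambda$ has $c_r\ge2S(\Lambda)$, and every itinerary owns at most $s$ slots. Hence
$$m\sum_{\Lambda\text{ full}}2S(\Lambda)\le s\,c\cdot x.$$
Each of the at most $k+1$ other clusters has $2S(\Lambda)\le\tau$. The trips of the spare vehicles thus cost at most $(s\Delta/m)\,c\cdot x+(k+1)\Delta\tau$.

For each open slot of $\Lambda$, its vehicle makes one detour through $A(\Lambda)$, of length at most $2\operatorname{span}(A(\Lambda))$. This detour reaches all customers assigned to the slot. By Lemma 5, a cluster has at most $m+1+s+\Delta$ open slots, including the spare ones. Using (12), and shortcutting each walk to its assigned customers, the total cost is at most
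$$\Big(1+\frac{s\Delta}{m}\Big)c\cdot x+(k+1)\big(2(m+1+s+\Delta)+\Delta\big)\tau.$$
The choice of $m$ gives the stated bound. □

### 5.3 The Guarantee

Figure 1 collects the steps.

> **function approx-CVRP**
>
> 1. Compute the tour $H$ and bundle the small customers (Section 4.1).
> 2. Solve the block formulation approximately (Lemma 4).
> 3. Form the clusters and round the itineraries (Lemma 5).
> 4. Add the spare vehicles and assign customers by maximum flow (Lemma 6).
> 5. Expand the bundles and serve the leftover small customers.

**Fig. 1.** The approx-CVRP algorithm.

**Theorem 1.** *There is a deterministic algorithm that, given an unsplittable CVRP instance in a symmetric metric and a rational $\varepsilon\in(0,1/2]$, runs in time polynomial in the input length and $1/\varepsilon$, and returns a feasible solution of cost at most*
$$(1+\varepsilon)Z+O\!\left(\frac{\log^4(1/\varepsilon)}{\varepsilon}\right)\mathrm{TSP}.$$

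*Proof.* First let $\varepsilon=2^{-k}$ with $k\ge3$. Lemmas 2, 3 and 4 give
$$c\cdot x\le(1+O(\varepsilon))Z+O(\tau).$$
By Lemma 6 and (7), approx-CVRP returns a solution of cost at most $(1+O(\varepsilon))Z+O(k^4/\varepsilon)\tau$, and $\tau\le2\,\mathrm{TSP}$. Every step takes polynomial time. The random process of Lemma 3 appears only in the analysis. For a general $\varepsilon$, run the algorithm with a power of two that is smaller by a suitable constant factor. □

**Corollary 1.** *For the same instances, a solution of cost at most*
$$Z+O\!\left(\frac{\log^2(2K)}{\sqrt K}\right)\mathrm{OPT},\qquad K=\frac{\mathrm{OPT}}{\mathrm{TSP}},$$
*can be computed in polynomial time. In particular, the relative gaps $(\mathrm{OPT}-Z_{LI})/\mathrm{OPT}$ and $(\mathrm{OPT}-Z_{SP})/\mathrm{OPT}$ are $O(K^{-1/2}\log^2(2K))$.*

*Proof.* Apply Theorem 1 for $\varepsilon=2^{-1},\dots,2^{-\lceil\log(2n)\rceil}$ and keep the best solution. Since $1\le K\le n$, one of these values is within a factor of two of $\min\{1/2,\ K^{-1/2}\log^2(2K)\}$. For that value, both error terms are $O(\sqrt K\log^2(2K))\,\mathrm{TSP}$. The statement about the gaps follows from Lemma 1. □

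For example, suppose that the depot and $n$ customers lie in a fixed compact metric space. Then $\mathrm{OPT}=O(n)$, and covering the space by finitely many small balls shows that $\mathrm{TSP}=o(n)$. Theorem 1 gives $\mathrm{OPT}-Z=o(n)$, uniformly over all locations and demands. For capacity constraints alone, this is a worst-case counterpart of the result of Bramel and Simchi-Levi [8].

## 6 Worst-Case Instances

We now show that the error term is optimal up to a subpolynomial factor. We use two published results.

*Three-dimensional matching* (Petrank [26]). An instance consists of disjoint sets $E_1,E_2,E_3$ of size $\nu$ and a set $\mathcal T\subseteq E_1\times E_2\times E_3$ of triples. There are constants $b\ge2$ and $0<\gamma\le1/2$ such that, among instances with $|\mathcal T|\le b\nu$, it is NP-hard to distinguish two cases. In a *yes-instance* there is a perfect matching. In a *no-instance* every matching has at most $(1-\gamma)\nu$ triples. Taking disjoint copies of an instance preserves both cases.

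*Progression-free sets* (Behrend [4]). There is a constant $\kappa_0>0$ such that, for every integer $M\ge2$, some set $Q\subseteq\{1,\dots,M\}$ with $|Q|\ge Me^{-\kappa_0\sqrt{\ln M}}$ has no solution of $z_1+z_2=2z_3$ other than $z_1=z_2=z_3$.

The plan is to place $|Q|$ copies of one matching instance on the same set of locations. This multiplies the traffic without lengthening the tour. The demands ensure that a vehicle that mixes copies cannot be full.

### 6.1 The Network

We build a graph $G$ whose vertices have colors 1, 2, 3, taken modulo 3. Each element of $E_j$ is a vertex of color $j$. For each triple $t=(e_1,e_2,e_3)$ and each $j\in\{1,2,3\}$, add a path
$$e_j\;-\;u_{tj}\;-\;v_{tj}\;-\;w_{tj},$$
whose three new vertices have colors $j+1$, $j+2$ and $j$. Also add the edges $w_{t1}w_{t2}$ and $w_{t2}w_{t3}$. The nine new vertices form the *gadget* of $t$. Each color has $p=\nu+3|\mathcal T|\le(3b+1)\nu$ vertices.

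A *trio* is a connected set of three vertices with distinct colors. Put $\gamma'=\gamma/(9b+3)$.

**Lemma 7.** *For a yes-instance, the vertices of $G$ can be partitioned into $p$ trios. For a no-instance, $G$ has at most $(1-\gamma')p$ disjoint trios.*

*Proof.* For a triple $t$ in a perfect matching, take the three trios $\{e_j,u_{tj},v_{tj}\}$ and the trio $\{w_{t1},w_{t2},w_{t3}\}$. For every other triple, take the three trios $\{u_{tj},v_{tj},w_{tj}\}$. This proves the first claim.

Now take any family of disjoint trios. All neighbors of an element have the same color. So a trio containing $u_{tj}$ is either $\{e_j,u_{tj},v_{tj}\}$ or $\{u_{tj},v_{tj},w_{tj}\}$. An element can be covered only by a trio of the first kind, in which case we say that the gadget of $t$ *takes* it.

Suppose that all nine vertices of a gadget are covered. Then each $v_{tj}$ is in the trio of $u_{tj}$. If $w_{tj}$ is not in that trio, it must be in $\{w_{t1},w_{t2},w_{t3}\}$. Hence the gadget takes all three of its elements or none.

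The fully covered gadgets that take their elements therefore form a matching. In a no-instance, this matching misses at least $3\gamma\nu$ elements. Each of them is uncovered, or is taken by a gadget with an uncovered vertex. An uncovered vertex accounts for at most three such elements, so at least $\gamma\nu$ vertices are uncovered. The family has at most $p-\gamma\nu/3\le(1-\gamma')p$ trios. □

### 6.2 The Demands

Fix $M\ge2$ and a set $Q$ as above, and let $C=238M$. By taking disjoint copies of the matching instance, we may assume that $p\ge C$.

Create a customer $(v,z)$ for every vertex $v$ of $G$ and every $z\in Q$. Its demand is
$$70M+z,\qquad 77M+z,\qquad\text{or}\qquad 91M-2z,$$
according as $v$ has color 1, 2 or 3. Two customers are at distance 0 if they have the same vertex, at distance 1 if their vertices are adjacent, and at distance 2 otherwise. Every customer is at distance $3C/2-1$ from the depot. These distances satisfy the triangle inequality. The total demand is $CW$, where $W=p|Q|$.

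**Lemma 8.** *Let $\eta=\gamma'/(3C)$. A yes-instance gives $\mathrm{OPT}=3CW$, and a no-instance gives $\mathrm{OPT}\ge(1+\eta)\,3CW$. In both cases, $\mathrm{OPT}\ge M|Q|\cdot\mathrm{TSP}$.*

*Proof.* Four customers exceed the capacity, and two cannot fill it. The demand of three customers is within $6M$ of $7M(g_1+g_2+g_3)$, where each $g_j$ is 10, 11 or 13 according to the color. It can equal $C=7M\cdot34$ only if the $g_j$ sum to 34, which forces three distinct colors. Their labels must then satisfy $z_1+z_2=2z_3$. So a full vehicle serves three distinct colors with one common label.

Call a route *good* if it is full and its three vertices form a trio. A good route, suitably ordered, costs $(3C-2)+2=3C$. Any other full route costs at least $3C+1$. A route with demand $\ell\le C-1$ costs at least $3C-2\ge3\ell+1$. Thus every route costs at least three times its demand, and a route that is not good costs at least one unit more.

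For a yes-instance, use the partition from Lemma 7 once for each label. This gives $W$ good routes, of total cost $3CW$.

For a no-instance, the good routes with a given label form disjoint trios, so there are at most $(1-\gamma')W$ good routes in all. Any solution has at least $W$ routes. Its cost is therefore at least $3CW+\gamma'W$.

Finally, visiting the $3p$ locations one after another gives $\mathrm{TSP}\le3C+6p\le9p$. Hence $\mathrm{OPT}/\mathrm{TSP}\ge C|Q|/3\ge M|Q|$. □

### 6.3 The Lower Bound

**Theorem 2.** *There is a constant $\kappa$ such that the following statements hold for unsplittable CVRP in general symmetric metrics, even when no vehicle can serve more than three customers. Write $\delta(K)=K^{-1/2}e^{-\kappa\sqrt{\ln K}}$.*

*(a) For every sufficiently large fixed $K$, it is NP-hard to approximate the problem within the factor $1+\delta(K)$ on instances with $\mathrm{OPT}\ge K\cdot\mathrm{TSP}$.*

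*(b) For every sufficiently large $K$, some instance has $\mathrm{OPT}\ge K\cdot\mathrm{TSP}$ and $\mathrm{OPT}\ge(1+\delta(K))Z_{SP}$.*

*(c) Let $\varepsilon>0$ be fixed and sufficiently small. Unless P = NP, a polynomial-time algorithm that guarantees cost at most $(1+\varepsilon)\mathrm{OPT}+g\cdot\mathrm{TSP}$ must have $g\ge\varepsilon^{-1}e^{-\kappa\sqrt{\ln(1/\varepsilon)}}$.*

*Proof.* Take $\kappa=\kappa_0+1$.

For (a), let $M=\lceil\sqrt K\,e^{\kappa_0\sqrt{\ln K}}\rceil$. For large $K$ we have $M\le K$, and so
$$M|Q|\ge M^2e^{-\kappa_0\sqrt{\ln K}}\ge K.$$
Also $\eta=\gamma'/(714M)>\delta(K)$ for large $K$. Since $M$ is a constant, the construction takes polynomial time, and Lemma 8 proves (a).

For (b), take two elements, labeled 0 and 1, in each class, and take the triples $000$, $011$, $101$ and $110$. Any two of these triples intersect, so disjoint copies of this system form a no-instance. Give weight $1/2$ to each of the seven trios of each gadget that appear in the first paragraph of the proof of Lemma 7. Every element is in two triples, so every vertex is covered exactly once. Repeating this for each label gives a fractional partition into good routes, of cost $3CW$. Hence $Z_{SP}\le3CW$, and Lemma 8 with the same $M$ proves (b).

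For (c), let $M=\lfloor\gamma'/(1428\varepsilon)\rfloor$, so that $\eta\ge2\varepsilon$. If $g<\varepsilon M|Q|$, then by Lemma 8 the algorithm has ratio below $1+2\varepsilon$ on our instances, and it distinguishes the two cases. Unless P = NP, we must therefore have $g\ge\varepsilon M|Q|=\Omega(|Q|)$. Since $M=\Theta(1/\varepsilon)$ and $M\le1/\varepsilon$, Behrend's bound gives (c) for small $\varepsilon$. □

## 7 Conclusions

For one depot and an unlimited fleet of identical vehicles, unsplittable vehicle routing has an asymptotic fully polynomial approximation scheme in every symmetric metric. Its guarantee holds against a bound no stronger than that of a load-indexed flow model, which can be written directly in a modeling language. The relative error is at most $K^{-1/2+o(1)}$, where $K=\mathrm{OPT}/\mathrm{TSP}$. In general metrics, neither the set partitioning bound nor, unless P = NP, any polynomial-time algorithm achieves a better exponent. The corresponding rate for unit demands is $O(1/K)$, so the square root is the price of unequal, unsplittable demands.

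These results are asymptotic. They do not improve the worst-case ratio when $K$ is small, and our constants are too large to account for the percentages observed in [9] on at most 100 nodes. A factor $e^{O(\sqrt{\ln K})}$ remains between the upper and lower bounds on the error. It would be interesting to close that gap, and to extend the scheme to the heterogeneous fleets considered in [9, 24].
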